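# Untrained Privileged Critics Teach Stateful Policies the Bayes Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Stateful policies can be trained without Backpropagation Through Time (BPTT) by letting a critic score the next internal state as if it were an action. Under partial observability this critic usually sees the true state, and its purpose is taken to be variance reduction. We ask what the policy learns to remember when the critic is wrong. For almost every critic, it learns the exact Bayes belief. We bound the belief error by the norm of the actor's own gradient, with no assumption on critic accuracy, observability or filter stability. We then show that temporal-difference updates preserve the memory that the initial critic created. As a result, a tabular stateful actor-critic converges to an optimal history-dependent policy in every finite episodic POMDP, without a model or an auxiliary loss. On a parity task it succeeds in polynomial time, whereas following the true policy gradient at the same precision takes exponentially many steps.

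## 1 Introduction

An agent in a Partially Observable Markov Decision Process (POMDP) must learn what to remember as well as what to do. Al-Hafez et al. (2024) treat both as outputs of one policy. In their Stochastic Stateful Policy Gradient (S2PG), a critic evaluates the action together with the next internal state. Their off-policy algorithms give this critic the true state, and they refresh the internal states stored in the replay buffer.

Their theory concerns the exact critic, and they describe accurate values as the premise under which the policy can learn to summarize its history. However, the exact critic of a policy that ignores its memory is indifferent to what the policy writes there. Moreover, with an exact critic the expected update is the ordinary policy gradient, which contains no trace of the privileged information.

In this paper, we ask what a *wrong* privileged critic teaches the internal state. We obtain three results.

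1. For a generic critic, every stationary point of the memory update encodes the Bayes belief. A quantitative version covers approximate stationarity, internal noise and continuous observations.
2. If the critic starts slowly, temporal-difference (TD) learning never disturbs this encoding. The actor-critic then performs value iteration on beliefs and converges globally.
3. This mechanism can be exponentially faster than following the true gradient.

**Related Work.** Policy gradients for internal states go back to Meuleau et al. (1999). Aberdeen & Baxter (2002) identified their zero-gradient regions and avoided them with a sparse initial actor. Recently, Kar et al. (2026) proved convergence to stationary points when memory and control are learned jointly. Cayci & Eryilmaz (2024) analyze recurrent networks trained by BPTT near their initialization.

Suitable exact privileged critics leave the policy gradient unchanged (Baisero & Amato, 2022; Ebi et al., 2025). The bound of Lambrechts et al. (2025) takes the memory as fixed and includes its belief error as a separate term. Theorem 2.2 controls an error of this kind. Cai et al. (2024) obtain polynomial guarantees for deterministic filters and quasi-polynomial ones for observable POMDPs, using a separately learned decoder or belief model. They also handle exploration, whereas we assume coverage. Subramanian et al. (2022) learn the memory through prediction losses. To our knowledge, no earlier result gives global optimality in general finite POMDPs when the memory is trained only by the critic's one-step scores.

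Several ingredients are known. We view the critic as a proper scoring rule (Savage, 1971), and its update as the vector backup of Smallwood & Sondik (1973). Langford et al. (2009) learn filters by successive one-step regressions. Bhatnagar et al. (2023) showed that a slow critic emulates value iteration under full observability. The dimension count in Lemma 2.1 is that of Hamada et al. (2020) for Pareto sets. Corollary 2.3 parallels the global optimality of minimal stationary controllers in linear-quadratic-Gaussian control (Tang et al., 2021). Our lower bound uses the standard parity argument (Kearns, 1998; Shalev-Shwartz et al., 2017).

## 2 Stateful Policy Gradients with Arbitrary Critics

**Preliminaries.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal S|\ge2$. The observation space $\mathcal O$ is standard Borel. Rewards satisfy $|r(s,a)|\le1$, the discount is $\gamma\in(0,1)$, and $J$ is the expected discounted return. Its supremum over history-dependent policies is $J^*$. Policies never see the state. We write $|\cdot|$ for the Euclidean norm.

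The next state and observation have law $P(s',o\mid s,a)$, which is a density in $o$. A dummy action $a_{-1}=*$, whose kernel does not depend on $s$, generates $(s_0,o_0)$. Let $P_{a,o}$ be the matrix with $(s',s)$ entry $P(s',o\mid s,a)$. For a belief $b$, that is, a distribution on $\mathcal S$, put

$$\Pr(o\mid b,a)=\|P_{a,o}b\|_1,\qquad \Psi(b,a,o)=\frac{P_{a,o}b}{\|P_{a,o}b\|_1}.$$

When the denominator vanishes, $\Psi$ is some fixed belief. The Bayes belief is $b_t=\Psi(b_{t-1},a_{t-1},o_t)$.

A stateful policy starts from $z_0=0$ and reads the input $x_t=(a_{t-1},z_t,o_t)$. It draws

$$a_t\sim\pi(\cdot\mid x_t),\qquad z_{t+1}=\eta(x_t,a_t)+\varepsilon\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d),\quad\varepsilon\ge0.$$

The occupancy measure $\rho$ is the law of the process at an independent time $\tau$ with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$. We drop the index $\tau$ and write $z'$ for $z_{\tau+1}$. Let $p(x)$ be the conditional law of $s$ given $x$ under $\rho$. It can be far from the Bayes belief, because $x$ may have lost information.

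A *critic* is any function $Q(s,a,z')$. We omit the current internal state, on which the true action value does not depend once $z'$ is given.

### 2.1 Separating Critics

In this section, $Q$ is continuously differentiable in $z'$. Let $M(a,z')$ be the $d\times|\mathcal S|$ matrix with columns $\nabla_{z'}Q(s,a,z')$. The critic pushes the memory output $\eta(x,a)$ in the direction

$$g(x,a)=\mathbb E_\rho\big[\nabla_{z'}Q(s,a,z')\mid x,a\big]=\mathbb E_\rho\big[M(a,z')\,p(x)\mid x,a\big].$$

For $\varepsilon=0$ this is the memory part of the stateful deterministic policy gradient, taken in function space. For $\varepsilon>0$ it is the memory part of S2PG, by Gaussian integration by parts.

Define

$$\sigma(a,z')=\inf_{b\ne\tilde b}\frac{|M(a,z')b|+|M(a,z')\tilde b|}{\|b-\tilde b\|_1},\qquad D(a,z')\in\arg\min_b|M(a,z')b|,$$

where $b,\tilde b$ range over beliefs and $D$ is the minimizer of least Euclidean norm. We call $Q$ *separating* if $\sigma>0$ everywhere. In that case no internal state is stationary for two different beliefs. The decoder $D$ depends only on the critic.

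**Lemma 2.1 (Generic Critics Separate).** *Let $Q$ be any critic that is $C^2$ in $z'$, and let $d\ge2|\mathcal S|-3$. For almost every matrix $W\in\mathbb R^{d\times|\mathcal S|}$ with columns $w_s$, the critic $Q(s,a,z')+\langle w_s,z'\rangle$ is separating.*

The proof is in Appendix A.1. As an example, $Q=-\frac12|z'-w_s|^2$ with $d\ge|\mathcal S|$ has $\sigma\ge s_{\min}(W)/\sqrt{|\mathcal S|}$ everywhere, where $s_{\min}$ is the least singular value. In contrast, the exact critic of a policy that ignores its memory has $\sigma=0$.

### 2.2 The Gradient Controls the Belief Error

**Theorem 2.2 (Belief Error Bound).** *Consider any POMDP, stateful policy and critic as above.*

*(i) If $\varepsilon=0$, $Q$ is separating and $g=0$ $\rho$-almost surely, then $b_t=D(a_t,z_{t+1})$ almost surely for every $t$.*

*(ii) If $\sigma(a,z')\ge\sigma_0>0$ $\rho$-almost surely and each $\nabla_{z'}Q(s,a,\cdot)$ is $L$-Lipschitz, then*

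$$\mathbb E_\rho\|b-D(a,z')\|_1\le\frac{24\,\Gamma}{1-\gamma},\qquad\text{where}\quad\Gamma=\frac{\mathbb E_\rho|g|+L\varepsilon\sqrt{2d}}{\sigma_0}.$$

The proof is in Appendix A.2. We draw two conclusions.

**The critic need not know anything about the task.** The theorem assumes no relation between $Q$ and the rewards or dynamics. One separating critic works for all POMDPs with the same states and actions.

**A one-step, first-order condition determines the whole filter.** The actor need not maximize anything, and its gradient never refers to earlier steps. Even so, every stationary point retains all that the history says about the state. The belief can be read off as the null vector of the critic's Jacobian.

### 2.3 Fixed Points of Actor-Critic Methods

We now regard $\pi$ as an exploration policy. Put $\bar Q(s,x,a)=\mathbb E_\xi\, Q(s,a,\eta(x,a)+\varepsilon\xi)$, and let $f(x)$ maximize $\langle p(x),\bar Q(\cdot,x,a)\rangle$ over $a$. With $V(s,x)=\bar Q(s,x,f(x))$, the TD residual is

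$$\ell(s,a,z')=r(s,a)+\gamma\,\mathbb E\big[V(s',(a,z',o'))\mid s,a\big]-Q(s,a,z').$$

Any history-dependent policy has an occupancy measure on $(s,x,a)$, obtained by running the memory update alongside it.

**Corollary 2.3 (Separating Fixed Points Are Optimal).** *Let $|\bar Q|\le B$.*

*(i) In the setting of Theorem 2.2(i), suppose that $\pi$ gives every action positive probability and that $\ell=0$ $\rho$-almost surely. Then $J(f,\eta)=J^*$.*

*(ii) In the setting of Theorem 2.2(ii), let $\pi^\circ$ be a history-dependent policy. If the occupancy measures of $\pi^\circ$ and $f$ on $(s,x,a)$ are at most $C\rho$, then*

$$J(\pi^\circ)-J(f,\eta)\le\frac{2C\,\mathbb E_\rho|\ell|}{1-\gamma}+\frac{52\,CB\,\Gamma}{(1-\gamma)^2}.$$

The proof is in Appendix A.3. Training could still drive the critic towards one that no longer separates. The next section shows that a good initial critic is enough.

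## 3 Convergence Analysis of the Stateful Actor-Critic

We now take $\mathcal O$ finite and the POMDP *episodic*. Both $s_t$ and $o_t$ determine $t$, and the episode ends at time $T$, where all values are zero. Any finite POMDP can be put in this form, at a loss of at most $2\gamma^T/(1-\gamma)$, by adding a clock and truncating. We discard unreachable states and write $\mathcal B$ for the finite set of beliefs reachable before time $T$. The internal state ranges over any set $\mathcal Z\ni0$.

We analyze a tabular form of the deterministic off-policy method of Al-Hafez et al. (2024). A replay buffer holds episodes together with their true states. Each transition also stores an internal state $z_t$, initially zero. The initial actor $(f,\eta)$ is arbitrary. Given step sizes $\beta_k\in[0,1]$ and a tolerance $\zeta\ge0$, iteration $k=0,1,\dots$ has three steps.

**Algorithm 1**

1. *Actor.* For each input $x$ in the buffer, let $q_k(x,a,z')$ be the average of $Q_k(s,a,z')$ over the states $s$ of the transitions with input $x$. For each $a$, keep $\eta(x,a)$ if its score is at least $\sup_{z'}q_k(x,a,z')-\zeta$. Otherwise replace it by a maximizer. Let $f(x)$ maximize $q_k(x,a,\eta(x,a))$. On all other inputs the actor may change arbitrarily. Call the result $(f_k,\eta_k)$.
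2. *Refresh.* Set $z_{t+1}\leftarrow\eta_k(x_t,a_t)$ for all transitions simultaneously, using the old inputs.
3. *Critic.* Put $V_k(s,x)=Q_k(s,f_k(x),\eta_k(x,f_k(x)))$. For every $z'$, let $y_k(s,a,z')$ be the average of $r(s,a)+\gamma V_k(s',(a,z',o'))$ over the transitions from $(s,a)$. Set $Q_{k+1}=(1-\beta_k)Q_k+\beta_ky_k$.

A transition can be reused for every $z'$ because the environment does not depend on $z'$. Each step works on single transitions, in parallel. The algorithm never evaluates the Bayes update.

For the analysis only, define the *class* of a transition at time $t\ge1$ as $(b_{t-1},a_{t-1},o_t)$, and at time $0$ as $o_0$. The class determines $b_t$.

**Assumption 3.1 (Accuracy $\nu\in[0,1]$).** Every reachable class and every pair $(s,a)$ occurs in the buffer. Each target $y_k(s,a,z')$ is within $\nu$ of $r(s,a)+\gamma\,\mathbb E[V_k(s',(a,z',o'))\mid s,a]$. Whenever the transitions with input $x$ are exactly those of one class, with belief $b$, each score $q_k(x,a,z')$ is within $\nu$ of $\langle b,Q_k(\cdot,a,z')\rangle$.

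These errors may be statistical or adversarial. The assumption holds with $\nu=0$ if the buffer weights all episodes by their probabilities under uniformly random actions.

**Assumption 3.2 (Initial Code with Margin $\Delta\ge0$).** For each $b\in\mathcal B$ and each $a$, the function $\langle b,Q_0(\cdot,a,z')\rangle$ has a unique maximizer $z'=c(b,a)$, whose value exceeds all others by at least $\Delta$. For each $a$, the map $b\mapsto c(b,a)$ is injective.

Random critics satisfy this assumption.

**Lemma 3.3 (Random Critics Define a Code).** *Assumption 3.2 holds in each of the following cases.*

*(i) $\mathcal Z=\mathbb R^d$ with any $d\ge1$, and $Q_0=Q+\langle w_s,z'\rangle$, where $Q$ is $C^1$ in $z'$ and $Q/|z'|\to-\infty$ as $|z'|\to\infty$. It holds for almost every $W$, with $\Delta=0$.*

*(ii) Distinct reachable beliefs differ by at least $\kappa$ in the maximum norm, $\mathcal Z=\{0,\frac1n,\dots,1\}$ with $n\ge|\mathcal B|^2/(\kappa\delta)$, and $Q_0=-(z'-w_s)^2$ with independent uniform $w_s\in[0,1]$. It holds with probability at least $1-2\delta$, with $\Delta=\delta/(n^2|\mathcal B||\mathcal S|)$.*

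*(iii) All reachable beliefs are point masses, $|\mathcal Z|=n\ge|\mathcal S|^2|\mathcal A|/\delta$, and the entries of $Q_0$ are independent and uniform in $[0,1]$. It holds with probability at least $1-2\delta$, with $\Delta=\delta/(n|\mathcal S||\mathcal A|)$.*

**Theorem 3.4 (Global Convergence).** *Let Assumptions 3.1 and 3.2 hold, and set $\zeta=6\nu/(1-\gamma)$. Suppose that the critic starts slowly, in one of two senses:*

*(a) $\nu=0$ and $\beta_k=0$ for $k<T$; or*

*(b) $|Q_0|\le B$ for some $B\ge2/(1-\gamma)$, and $4B\sum_{k<T}\beta_k+2\nu+\zeta<\Delta$.*

*Then for every $k\ge T$, whatever the later step sizes, the policy $(f_k,\eta_k)$ writes $z_{t+1}=c(b_t,a_t)$ along every trajectory. Moreover,*

$$J^*-J(f_k,\eta_k)\le\frac{2E}{1-\gamma}\prod_{j=T}^{k-1}\big(1-(1-\gamma)\beta_j\big)+\frac{8\nu}{(1-\gamma)^2}.$$

*Here $E=\max_{b,a}|\langle b,Q_T(\cdot,a,c(b,a))\rangle-Q^*(b,a)|$, and $Q^*$ is the optimal action value on beliefs. In case (b), $E\le2B$.*

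The proofs are in Appendices A.4 and A.5. By Lemma 3.3(i) and case (a), a single real internal state and a generic initial critic suffice for every finite episodic POMDP.

**The code outlives the critic that created it.** The weight of $Q_0$ in $Q_k$ can decay to zero, yet the memory never changes. Once the actor reads $c(b,a)$ as the belief $b$, writing anything else can only mislead its own next decision. Up to the errors $\nu$, each TD target is therefore maximized by the code already in use, whatever the rewards are.

**Corollary 3.5 (Polynomial Complexity).** *Use the initial critic of Lemma 3.3(ii) or (iii), with the least admissible $n$. Fill the buffer with independent episodes of a history-dependent policy under which each reachable class and each pair $(s,a)$ has probability at least $\omega$. For $\alpha\in(0,1)$, set*

$$B=\frac2{1-\gamma},\qquad\beta_k=\frac{\Delta}{8BT},\qquad\nu=\min\Big\{\frac{(1-\gamma)\Delta}{17},\frac{(1-\gamma)^2\alpha}{16}\Big\},\qquad\zeta=\frac{6\nu}{1-\gamma}.$$

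*With probability at least $1-3\delta$, Algorithm 1 reaches and keeps a return of at least $J^*-\alpha$. The numbers of episodes and operations needed are polynomial in $|\mathcal S|,|\mathcal A|,|\mathcal O|,|\mathcal B|,T$ and the inverses of $\kappa,\omega,\alpha,\delta,1-\gamma$, where $\kappa=1$ in case (iii). This remains true if an adversary perturbs every score and target by up to $\nu/2$.*

The proof is in Appendix A.6. The step size is constant, so no separate pretraining phase is needed.

## 4 A Memory Task

We compare Algorithm 1 with the true policy gradient on a task that can be analyzed exactly. Fix an unknown set $I\subseteq\{0,\dots,T-1\}$, with $T\ge2$. At time $t$ the agent sees $t$ and an independent uniform sign $u_t$. The hidden state is $(t,\prod_{i\in I,\,i\le t}u_i)$. Actions are signs, and the only reward is $a_{T-1}\prod_{i\in I}u_i$, at time $T-1$. With $\gamma=1-1/T$, the optimal return is $\gamma^{T-1}\ge1/e$.

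Take any parametric family of policies that does not depend on $I$. Let $m_\theta(u)=\mathbb E_\theta[a_{T-1}\mid u]$ be differentiable, with $\mathbb E_u|\nabla_\theta m_\theta(u)|^2\le G^2$ for all $\theta$. By Jensen's inequality, any bound on the second moment of the S2PG score can serve as $G^2$. Thus $G^2=O(T)$ for tabular softmax policies. The same holds for Gaussian policies with thresholded actions, under the assumptions of the variance analysis of Al-Hafez et al. (2024).

A *gradient method with precision $\nu$* is any randomized algorithm that accesses the task only by querying parameters $\theta$. It receives $J(\theta)$ and $\nabla J(\theta)$, each with an error of norm at most $\nu$. This models the large-batch updates of untruncated BPTT, of S2PG, and of S2PG with an exact privileged critic.

**Theorem 4.1 (A Random Critic Beats the True Gradient).**

*(i) For every $I$, Algorithm 1 started from a table of independent uniform entries reaches return $J^*-0.01$ with probability at least $0.99$. It uses $\mathrm{poly}(T)$ internal states, episodes and operations, and it tolerates adversarial errors of size $1/\mathrm{poly}(T)$.*

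*(ii) For every gradient method with precision $\nu$ that makes $K$ queries, there are admissible errors such that, for uniformly random $I$, its output $\hat\theta$ satisfies*

$$\mathbb P\big(J(\hat\theta)>\nu\big)\le\frac{(K+1)(1+G^2)}{\nu^2\,2^T}.$$

The proof is in Appendix A.7. For polynomial $G$ and $1/\nu$, constant success probability requires $2^T/\mathrm{poly}(T)$ queries. Part (ii) concerns this query model, and not algorithms that inspect individual episodes.

**The critic's error carries the privileged information.** With an exact critic, the state averages out of the expected update. A wrong critic gives each state its own preferences over internal states, and so tells the actor which histories to keep apart.

## 5 Conclusions

A privileged critic that scores internal states does more than reduce variance. Almost every such critic trains the memory to be a Bayes filter, and TD learning preserves that filter while it finds an optimal policy. This suggests training the actor before fitting the critic, which reverses the usual warm-up.

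We have not tested this suggestion with neural networks. Section 2 allows arbitrary smooth critics, but it measures the actor's gradient in function space, so a restricted network may have further stationary points. Section 3 treats tabular updates on a buffer with coverage, and its cost grows with the number of reachable beliefs, which can be exponential. Convergence under function approximation and with active exploration remains open.

## A Proofs of Theorems

### A.1 Generic Critics Separate

Fix $a$. The perturbed Jacobian is $M(a,z')+W$. The $d\times|\mathcal S|$ matrices of rank $j\le|\mathcal S|-2$ form a manifold of codimension

$$(d-j)(|\mathcal S|-j)\ge2(d-|\mathcal S|+2)>d.$$

The matrices $W$ for which $M(a,z')+W$ has rank $j$ at some $z'$ form the image of the $C^1$ map $(N,z')\mapsto N-M(a,z')$, with $N$ in this manifold. The domain has dimension less than $d|\mathcal S|$, so the image is null. Hence, for almost every $W$, the kernel has dimension at most one at every $(a,z')$.

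It remains to show that this implies $\sigma>0$. For such a matrix $N$, there are a unit vector $v$ and a constant $\mu>0$ with $|Nb|\ge\mu\operatorname{dist}(b,\mathbb Rv)$ for all $b$. Write two beliefs as $b=\lambda v+y$ and $\tilde b=\tilde\lambda v+\tilde y$, with $y,\tilde y\perp v$ and, without loss of generality, $|\tilde\lambda|\le|\lambda|$. Let $h=\tilde\lambda/\lambda$, or $h=0$ if $\lambda=0$. Then $\tilde b-hb=\tilde y-hy$. Summing coordinates gives $|1-h|\le\|\tilde y-hy\|_1$. Therefore

$$\|\tilde b-b\|_1\le2\|\tilde y-hy\|_1\le2\sqrt{|\mathcal S|}\,(|y|+|\tilde y|),$$

and $\sigma\ge\mu/(2\sqrt{|\mathcal S|})$. ∎

### A.2 Belief Error Bound

Since $P$ is a probability kernel, every $v\in\mathbb R^{\mathcal S}$ satisfies

$$\int\|P_{a,o}v\|_1\,do\le\|v\|_1.\tag{1}$$

Put $y=P_{a,o}b$ and $\tilde y=P_{a,o}\tilde b$. Then $\big\|y-\|y\|_1\Psi(\tilde b,a,o)\big\|_1\le\|y-\tilde y\|_1+\big|\|\tilde y\|_1-\|y\|_1\big|\le2\|y-\tilde y\|_1$. With (1), this gives

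$$\int\Pr(o\mid b,a)\,\|\Psi(b,a,o)-\Psi(\tilde b,a,o)\|_1\,do\le2\|b-\tilde b\|_1.\tag{2}$$

Iterating (2) would lose a factor of two per step. The next lemma avoids this loss. Let $\mathcal G_t$ be generated by $o_{0:t}$, $a_{0:t}$ and $z_{0:t+1}$. Under any history-dependent policy, $s_t$ has conditional law $b_t$ given $\mathcal G_t$.

**Lemma A.1 (Local Errors Add Up).** *Let $D_t$ be $\mathcal G_t$-measurable beliefs, with $D_{-1}=b_{-1}$ arbitrary. Put $e_t=\|D_t-\Psi(D_{t-1},a_{t-1},o_t)\|_1$. Then $\mathbb E\|b_t-D_t\|_1\le4\sum_{i=0}^t\mathbb Ee_i$.*

*Proof.* Define

$$\lambda_{-1}=1,\qquad\lambda_t=\lambda_{t-1}\frac{\Pr(o_t\mid D_{t-1},a_{t-1})}{\Pr(o_t\mid b_{t-1},a_{t-1})}.$$

The denominator is the conditional density of $o_t$ given $\mathcal G_{t-1}$, so it is almost surely positive. Set

$$Y_t=b_t-\lambda_t\Psi(D_{t-1},a_{t-1},o_t)=\frac{P_{a_{t-1},o_t}(b_{t-1}-\lambda_{t-1}D_{t-1})}{\Pr(o_t\mid b_{t-1},a_{t-1})}.$$

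By (1), $\mathbb E[\|Y_t\|_1\mid\mathcal G_{t-1}]\le\|b_{t-1}-\lambda_{t-1}D_{t-1}\|_1$.

Let $\vartheta$ be the first time that $\lambda_t>2$. Put $X_t=\|b_t-\lambda_tD_t\|_1$ for $t<\vartheta$, and $X_t=\|Y_\vartheta\|_1$ for $t\ge\vartheta$. On the event $\{\vartheta\ge t\}\in\mathcal G_{t-1}$ we have $X_t\le\|Y_t\|_1+2e_t$. On its complement, $X_t=X_{t-1}$. Thus $\mathbb EX_t\le\mathbb EX_{t-1}+2\mathbb Ee_t$, with $X_{-1}=0$.

It remains to check that $\|b_t-D_t\|_1\le2X_t$. For $t<\vartheta$, summing coordinates gives $|1-\lambda_t|\le X_t$, and the triangle inequality applies. For $t\ge\vartheta$, we have $X_t\ge\lambda_\vartheta-1>1$, while $\|b_t-D_t\|_1\le2$. ∎

*Proof of Theorem 2.2.* Put $\chi=\mathbb E_\rho\|p(x)-D(a,z')\|_1$.

*Step 1: the gradient bounds $\chi$.* Since $D$ minimizes $|Mb|$,

$$\sigma(a,z')\,\|p(x)-D(a,z')\|_1\le|Mp(x)|+|MD|\le2|M(a,z')p(x)|.$$

In case (i) the right side is $2|g|=0$, so $\chi=0$. In case (ii), with $\tilde\xi$ an independent copy of $\xi$,

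$$\mathbb E_\rho|M(a,z')p(x)-g(x,a)|\le L\varepsilon\,\mathbb E|\xi-\tilde\xi|\le L\varepsilon\sqrt{2d}.$$

Hence $\chi\le2\Gamma$.

*Step 2: $\chi$ bounds the local error.* Let $\bar p(a,z')$ be the law of $s$ given $(a,z')$ under $\rho$. Given $x$, the pair $(a,z')$ is independent of $s$. So $\bar p=\mathbb E_\rho[p(x)\mid a,z']$, and Jensen's inequality gives $\mathbb E_\rho\|\bar p-D\|_1\le\chi$.

Conditionally on $\tau\ge1$, the time $\tau-1$ has the original law of $\tau$. Under this conditioning, $(s_{\tau-1},a_{\tau-1},z_\tau)$ is therefore distributed as $(s,a,z')$ under $\rho$. The dummy action shows in $x_\tau$ whether $\tau=0$. On $\{\tau\ge1\}$, given $(a_{\tau-1},z_\tau)=(a,z)$, the observation thus has density $\Pr(\cdot\mid\bar p(a,z),a)$, and Bayes' rule gives

$$p(a,z,o)=\Psi(\bar p(a,z),a,o).$$

Take $D_t=D(a_t,z_{t+1})$ in Lemma A.1. Then

$$e_\tau\le\|D_\tau-p(x_\tau)\|_1+\|p(x_\tau)-\Psi(D_{\tau-1},a_{\tau-1},o_\tau)\|_1.$$

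The second term vanishes when $\tau=0$. By (2), its mean given $\tau\ge1$ is at most $2\chi$. Therefore

$$\mathbb Ee_\tau\le3\chi.\tag{3}$$

*Step 3: summation.* Lemma A.1 yields

$$\mathbb E\|b_\tau-D_\tau\|_1\le4\sum_{i\ge0}\gamma^i\,\mathbb Ee_i=\frac{4\,\mathbb Ee_\tau}{1-\gamma}.\tag{4}$$

By (3), this is at most $12\chi/(1-\gamma)$, which proves (ii). It also proves (i), because $\tau$ takes every value with positive probability. ∎

### A.3 Separating Fixed Points Are Optimal

Write $\mathbb E_\circ$ and $\mathbb E_f$ for expectations at time $\tau$ under $\pi^\circ$ and $f$. Telescoping the bounded function $V$ gives

$$(1-\gamma)\big(J(\pi^\circ)-\mathbb EV(s_0,x_0)\big)=\mathbb E_\circ\big[\ell+\bar Q(s,x,a)-V(s,x)\big].$$

The same identity for $f$ has right side $\mathbb E_f\ell$. Condition on the history, and use $\langle p(x),\bar Q(\cdot,x,a)-V(\cdot,x)\rangle\le0$. We obtain

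$$(1-\gamma)\big(J(\pi^\circ)-J(f,\eta)\big)\le\mathbb E_\circ|\ell|+\mathbb E_f|\ell|+2B\,\mathbb E_\circ\|b-p(x)\|_1.$$

Inequality (4) holds under any policy, so

$$\mathbb E_\circ\|b-p(x)\|_1\le\frac{4\,\mathbb E_\circ e_\tau}{1-\gamma}+\mathbb E_\circ\|D-p(x)\|_1.$$

The quantities $\ell$, $e_\tau$ and $\|D-p(x)\|_1$ are fixed functions of $(s,x,a,z')$. The law of $z'$ given $(s,x,a)$ is the same for all these policies. In case (ii), a change of measure and (3) bound the last display by $13C\chi/(1-\gamma)$. The claim follows from $\chi\le2\Gamma$.

In case (i), all three quantities vanish $\rho$-almost surely. Since $\pi$ gives every action positive probability, the occupancy measure of any policy is absolutely continuous with respect to $\rho$. Hence $J(\pi^\circ)\le J(f,\eta)$ for every $\pi^\circ$. ∎

### A.4 Random Critics Define a Code

(i) Fix $b$ and $a$. The function $v\mapsto\max_{z'}[\langle b,Q(\cdot,a,z')\rangle+\langle v,z'\rangle]$ is finite and convex, and every maximizer is a subgradient. It is differentiable almost everywhere, so the maximizer is unique for almost every $v=Wb$.

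Distinct beliefs $b,\tilde b$ are linearly independent, so $W\mapsto(Wb,W\tilde b)$ is onto. Given $Wb$ and the corresponding maximizer $z^*$, the point $z^*$ can also be a maximizer for $\tilde b$ only if $W\tilde b=-M(a,z^*)\tilde b$. By Fubini's theorem this is a null event. Take the finite union over beliefs and actions.

(ii) Up to a constant, $\langle b,Q_0\rangle=-(z'-\langle b,w\rangle)^2$. So $c(b,a)$ is the grid point nearest to $\langle b,w\rangle$. For $v\ne0$, the density of $\langle v,w\rangle$ is at most $1/\|v\|_\infty$.

A collision requires $|\langle b-\tilde b,w\rangle|\le1/n$, which has probability at most $2/(n\kappa)$. The sum over pairs is at most $\delta$. Next, let $h=\delta/(2n|\mathcal B||\mathcal S|)$. Some $\langle b,w\rangle$ lies within $h$ of one of the $n$ grid midpoints with probability at most $2hn|\mathcal S||\mathcal B|=\delta$. Otherwise every margin is at least $2h/n=\Delta$.

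(iii) The maximizers for different states are independent and uniform on $\mathcal Z$. A collision thus has probability at most $|\mathcal S|^2|\mathcal A|/n\le\delta$. The gap between the two largest of $n$ uniform variables is below $\Delta$ with probability $1-(1-\Delta)^n\le n\Delta$. Sum over $(s,a)$. ∎

### A.5 Global Convergence

Call time $t\ge1$ *correct* if every stored $z_t$ equals $c(b_{t-1},a_{t-1})$. Time $0$ is always correct. The observation determines $t$, and $c(\cdot,a)$ is injective. So at a correct time the transitions sharing an input are exactly those of one class, and Assumption 3.1 applies to their scores.

*Step 1: the code spreads through the buffer.* Let $k\le T$. In case (a), $Q_k=Q_0$. In case (b), the inequality $1+\nu+\gamma B\le B$ gives $|Q_k|,|y_k|\le B$ by induction. Hence $\|Q_k-Q_0\|_\infty\le2B\sum_{j<T}\beta_j$.

In both cases, $c(b,a)$ is the unique maximizer of $\langle b,Q_k(\cdot,a,z')\rangle$. At an input of a correct time, its score exceeds each other score by more than $\zeta$. The actor therefore writes $c(b,a)$ there, and the following time is correct after the refresh. By induction, times $0,\dots,k$ are correct at the start of iteration $k$. In particular, $\eta_T(x,a)=c(b,a)$ at every buffer input $x$ with belief $b$.

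*Step 2: TD updates preserve the code.* For $k\ge T$, define

$$U_k(b,a)=\langle b,Q_k(\cdot,a,c(b,a))\rangle,\qquad R_k=\sup_{b\in\mathcal B,\,a,\,z'}\big[\langle b,Q_k(\cdot,a,z')\rangle-U_k(b,a)\big].$$

We prove three statements by induction on $k$: all times are correct, $\eta_k$ equals $c$ on buffer inputs, and $R_k\le4\nu/(1-\gamma)$. Step 1 gives them for $k=T$, with $R_T=0$.

Assume them at $k$. The refresh then changes nothing. Write $b'=\Psi(b,a,o)$, and let

$$(\mathcal TU)(b,a)=\langle b,r(\cdot,a)\rangle+\gamma\sum_o\Pr(o\mid b,a)\max_{a'}U(b',a')$$

be the Bellman operator on beliefs, with zero values at time $T$. For every $z'$, the definition of $\Psi$ gives

$$\sum_sb(s)\,\mathbb E\big[V_k(s',(a,z',o'))\mid s,a\big]=\sum_o\Pr(o\mid b,a)\,\big\langle b',V_k(\cdot,(a,z',o))\big\rangle.\tag{5}$$

At the last step of the episode, both sides are zero. At earlier steps we bound the inner product in (5) in two ways.

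- For arbitrary $z'$, the vector $V_k(\cdot,(a,z',o))$ equals $Q_k(\cdot,a',z'')$ for some pair $(a',z'')$, because the actor does not see the state. The inner product is thus at most $\max_{a'}U_k(b',a')+R_k$. This holds however the actor behaves outside the buffer.
- For $z'=c(b,a)$, the input $x=(a,z',o)$ is in the buffer and has belief $b'$. The inner product equals $U_k(b',f_k(x))$, which lies within $2\nu$ below $\max_{a'}U_k(b',a')$.

Adding the target error, we obtain

$$\langle b,y_k(\cdot,a,z')\rangle\le\mathcal TU_k(b,a)+\gamma R_k+\nu\quad\text{for all }z',\tag{6}$$

$$\big|\langle b,y_k(\cdot,a,c(b,a))\rangle-\mathcal TU_k(b,a)\big|\le3\nu.\tag{7}$$

Hence

$$R_{k+1}\le(1-\beta_k)R_k+\beta_k(\gamma R_k+4\nu)\le\frac{4\nu}{1-\gamma}.$$

At iteration $k+1$, the score of $c(b,a)$ is within $R_{k+1}+2\nu\le\zeta$ of the supremum. The actor keeps it, which completes the induction.

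*Step 3: value iteration.* The operator $\mathcal T$ is a $\gamma$-contraction with fixed point $Q^*$. By (7),

$$\|U_{k+1}-Q^*\|_\infty\le\big(1-(1-\gamma)\beta_k\big)\|U_k-Q^*\|_\infty+3\beta_k\nu.$$

It follows that

$$\|U_k-Q^*\|_\infty\le E\prod_{j=T}^{k-1}\big(1-(1-\gamma)\beta_j\big)+\frac{3\nu}{1-\gamma}.$$

Now run $(f_k,\eta_k)$ in the environment. Every reachable class occurs in the buffer. By induction on $t$, the policy therefore meets only buffer inputs and writes $c(b_t,a_t)$. Each of its actions satisfies

$$\max_aQ^*(b_t,a)-Q^*(b_t,a_t)\le2\|U_k-Q^*\|_\infty+2\nu.$$

The expected discounted sum of the left side is $J^*-J(f_k,\eta_k)$, which gives the stated bound. In case (b), $E\le B+1/(1-\gamma)\le2B$. ∎

### A.6 Polynomial Complexity

Each class and each pair $(s,a)$ occurs at most once per episode. Condition on the episodes in which a given class occurs. The states at those occurrences are independent with the belief of that class as their law, since the behavior policy does not see the state. Likewise, the successors $(s',o')$ of a given pair $(s,a)$ are independent draws from $P(\cdot,\cdot\mid s,a)$.

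The empirical law of $m$ draws on $j$ points has $\ell_1$ error at most $\sqrt{j/m}+\sqrt{2\log(1/\delta')/m}$ with probability at least $1-\delta'$. This follows from the Cauchy–Schwarz and McDiarmid inequalities. With $N$ episodes, Chernoff's bound makes each count at least $N\omega/2$, except with probability $e^{-N\omega/8}$. There are at most $(|\mathcal B||\mathcal A|+1)|\mathcal O|$ classes. By a union bound,

$$N=O\!\left(\frac{B^2}{\omega\nu^2}\Big(|\mathcal S||\mathcal O|+\log\frac{|\mathcal B||\mathcal S||\mathcal A||\mathcal O|}{\delta}\Big)\right)$$

episodes make all these empirical laws accurate to $\nu/(2B)$, with probability at least $1-\delta$.

This event controls the averages of all functions bounded by $B$ at once. The iterates satisfy $|Q_k|\le B$, because $1+\nu/2+\gamma B\le B$. So Assumption 3.1 holds at every iteration, even with additional perturbations of size $\nu/2$.

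Assumption 3.2 holds with probability at least $1-2\delta$, by Lemma 3.3. Condition (b) of Theorem 3.4 holds because $4B\sum_{k<T}\beta_k=\Delta/2$ and $2\nu+\zeta\le8\nu/(1-\gamma)<\Delta/2$. The theorem bounds the loss by $\alpha$ for all

$$k\ge T+\frac{8BT}{(1-\gamma)\Delta}\log\frac{8B}{(1-\gamma)\alpha}.$$

Each iteration costs a number of operations polynomial in $N$, $T$ and the table sizes. ∎

### A.7 A Random Critic Beats the True Gradient

(i) The history determines the state, so all beliefs are point masses. The sets $\mathcal S$, $\mathcal O$ and $\mathcal B$ have size $O(T)$. Under uniformly random actions, every reachable class and every pair $(s,a)$ has probability at least $1/8$. Apply Corollary 3.5 with the critic of Lemma 3.3(iii), $\alpha=0.01$ and $\delta=1/300$.

(ii) The observation process does not depend on $I$, so neither does $m_\theta$. The return on task $I$ is

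$$J_I(\theta)=\gamma^{T-1}\,\mathbb E_u\Big[m_\theta(u)\prod_{i\in I}u_i\Big].$$

The parities are orthonormal. Parseval's identity gives $\sum_IJ_I(\theta)^2\le1$ and $\sum_I|\nabla J_I(\theta)|^2\le G^2$. For each $\theta$, the answer $(0,0)$ is therefore admissible for all but $(1+G^2)/\nu^2$ sets $I$.

Let the oracle answer $(0,0)$ whenever this is admissible, and truthfully otherwise. Fix the method's randomness, and consider the $K$ queries and the output that it produces when all answers are zero. For all but $(K+1)(1+G^2)/\nu^2$ sets $I$, the zero answer is admissible at each of these $K+1$ points. For such $I$ the method follows exactly this run, and $J_I(\hat\theta)\le\nu$. Divide by $2^T$ and average over the method's randomness. ∎
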